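# Agnostically Learning Halfspaces with Margin Errors: A Short Proof

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Shalev-Shwartz, Shamir and Sridharan proved that one kernel algorithm competes with all linear predictors whose transfer function is a power series with small coefficients. They deduced that, under any distribution, it comes within $\epsilon$ of the best $\mu$-margin error of a halfspace, in time exponential in roughly $1/\mu$. We give short proofs of both theorems, for the same algorithm. The first follows from an inequality about finite sums, without an infinite-dimensional feature space. The main simplification is in the second. In place of Chebyshev expansions and contour integration, or of Jackson's theorem and amplification, we truncate the Fourier integral of the Gaussian distribution function and expand the sine in its Taylor series. For constant confidence, the resulting running time is $\kappa\,(1/\epsilon)^{O(1/\mu)}$, where $\kappa$ is the cost of an inner product.

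## 1 Introduction

Margins make it possible to learn halfspaces from a number of examples that does not depend on the dimension. Let $\mathcal X$ be the unit ball of a real Hilbert space, and let $\mathcal D$ be an arbitrary distribution over $\mathcal X\times\{0,1\}$. The error of a predictor $h:\mathcal X\to\mathbb R$ is
$$\mathrm{err}(h)=\mathbb E\,|h(\mathbf x)-y| .$$
If $h$ takes values in $[0,1]$, this is the mistake probability of the classifier that predicts $1$ with probability $h(\mathbf x)$. The $\mu$-margin error of a vector $\mathbf w$ is
$$\mathrm{err}_\mu(\mathbf w)=\Pr\big[\,\mathbf 1(\langle\mathbf w,\mathbf x\rangle>0)\ne y\ \text{ or }\ |\langle\mathbf w,\mathbf x\rangle|\le\mu\,\big].$$
Given independent examples from $\mathcal D$, the learner must return some $\tilde f:\mathcal X\to[0,1]$ with
$$\mathrm{err}(\tilde f)\le\inf_{\|\mathbf w\|\le1}\mathrm{err}_\mu(\mathbf w)+\epsilon. \tag{1}$$

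For fixed $\epsilon$, Ben-David and Simon [1] achieved this in time $\exp(\tilde O(1/\mu^2))$. Shalev-Shwartz, Shamir and Sridharan [13, 14] reduced the time to $\exp(\tilde O(1/\mu))$, using a kernel version of the polynomial regression of Kalai et al. [12]. Their analysis has two parts. Theorem 1 of [13] is a learning guarantee against power series with small coefficients. Theorem 2 of [13] derives (1) by constructing such a series close to the threshold function. This construction is the hard part. It expands a sigmoid in Chebyshev polynomials, estimates the expansion by summing residues, and converts the result to the monomial basis.

The shortest alternative we know uses three tools. Jackson's theorem gives a crude polynomial approximation of the threshold. Composition with an amplifying polynomial makes it accurate ([5]; see also [4, Lemma 3.1]). Finally, a bounded polynomial has coefficients at most exponential in its degree [15]. Tools of this kind were combined with kernels by Goel et al. [8], and Goel and Klivans [9, Theorem 8] obtain a bound of the form $(1/\epsilon)^{O(1/\mu)}$ in a related model. We therefore do not claim this rate as new. Explicit approximations of the threshold are also known, based on Bessel coefficients [16] or on powers of Chebyshev polynomials [6].

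Our proof uses none of these tools. Its steps, and their origins, are as follows:

- We bound frequencies instead of degrees. For a mixture of sines of frequency at most $T$, the required coefficient bound can be read off the Taylor series of the sine. Controlling derivatives through bounded frequency is classical, and was applied to threshold functions in [7].

- We truncate the Fourier integral of the Gaussian distribution function. The smoothing error and the truncation error are then both Gaussian tails. This is a familiar device in filter design; see, for example, the flat windows of Hassanieh et al. [11, Section 7]. Our observation is that the truncated integral can serve directly as the power series in [13], so no polynomial approximation is needed.

- We analyze the algorithm in terms of its finitely many coefficients. The underlying ideas are the tensor expansion of [13], the analysis of online gradient descent [17], and online-to-batch conversion [2]. Written this way, they need no feature space, representer theorem or separability assumption. The only learning-theoretic tool we quote is the Hoeffding–Azuma inequality.

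### 1.1 Main Results

For $B>0$, define
$$P_B=\Big\{p(a)=\sum_{j\ge0}\beta_ja^j\ :\ \sum_{j\ge0}2^j\beta_j^2\le B\Big\},\qquad H_B=\big\{\mathbf x\mapsto p(\langle\mathbf w,\mathbf x\rangle)\ :\ p\in P_B,\ \|\mathbf w\|\le1\big\}.$$
Since $|\beta_j|\le\sqrt B\,2^{-j/2}$, these series converge absolutely on $[-1,1]$. We write $\kappa$ for the time needed to compute an inner product in $\mathcal X$. Logarithms are natural, and the confidence parameter satisfies $0<\delta\le1/2$.

The first result is the main theorem of [13], with an explicit constant.

**Theorem 1** *Let $B,\epsilon>0$ and $m\ge36B\log(1/\delta)/\epsilon^2$. Given $m$ examples from any distribution $\mathcal D$, the algorithm of Section 2 runs in time $O(\kappa m^2)$. With probability at least $1-\delta$, its output $\tilde f:\mathcal X\to[0,1]$ satisfies*
$$\mathrm{err}(\tilde f)\le\inf_{h\in H_B}\mathrm{err}(h)+\epsilon .$$

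To apply it we need members of $P_B$. The next lemma supplies them.

**Lemma 1** *Let $g:[0,T]\to[0,1]$ be continuous, and let $B=e^{3T}$. Then $P_B$ contains the function*
$$p(a)=\frac12+\frac1\pi\int_0^T g(\omega)\,\frac{\sin(\omega a)}{\omega}\,d\omega. \tag{2}$$

Taking $g$ to be a Gaussian gives a function close to the threshold.

**Lemma 2** *Let $\mu>0$, $0<\epsilon\le1/2$ and $B=(1/\epsilon)^{6/\mu}$. There is a $p\in P_B$ such that, for every $\mathcal D$ and every $\mathbf w$,*
$$\mathbb E\,|p(\langle\mathbf w,\mathbf x\rangle)-y|\le\mathrm{err}_\mu(\mathbf w)+\tfrac34\epsilon .$$

Together with Theorem 1, this yields the margin guarantee.

**Theorem 2** *Let $\mu>0$ and $0<\epsilon\le1/2$, and suppose that*
$$B\ge(1/\epsilon)^{6/\mu},\qquad m\ge576\,B\log(1/\delta)/\epsilon^2 .$$
*For any distribution $\mathcal D$, the algorithm of Section 2 runs in time $O(\kappa m^2)$, and its output satisfies (1) with probability at least $1-\delta$.*

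For $\mu\le1$, the smallest permitted $B$ and $m$ give time $\kappa\,(1/\epsilon)^{O(1/\mu)}\log^2(1/\delta)$. This implies the bound $\mathrm{poly}(\kappa\exp(\frac1\mu\log\frac1{\mu\epsilon}))$ announced in [13].

The formal statement of Theorem 2 in [13] assumes $L:=\log(1/\epsilon)/\mu\ge4$, and runs the algorithm with the parameter
$$B_0=10+\frac{L^4}{12}+\frac32\Big(\frac{L}{\pi\epsilon}\Big)^{2.1L}. \tag{3}$$
Our requirement is $B\ge e^{6L}$. Since $2.1\log(56/\pi)>6$, the value $B_0$ meets it whenever $\epsilon\le1/14$. Larger $\epsilon$ is only a matter of matching numerical constants, which we do in Appendix A.

## 2 The Algorithm

We use the algorithm of [13], in the form analyzed in Section 3.2 of that paper. Its kernel is
$$K(\mathbf x,\mathbf x')=\frac{2}{2-\langle\mathbf x,\mathbf x'\rangle}=\sum_{j\ge0}2^{-j}\langle\mathbf x,\mathbf x'\rangle^j\ \le\ 2 .$$
Given points $\mathbf x_1,\dots,\mathbf x_m\in\mathcal X$ and coefficients $\alpha\in\mathbb R^m$, put
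$$f_\alpha(\mathbf x)=\sum_i\alpha_iK(\mathbf x_i,\mathbf x),\qquad Q(\alpha)=\sum_{i,k}\alpha_i\alpha_kK(\mathbf x_i,\mathbf x_k).$$

> **Algorithm 1**
>
> **Input:** examples $(\mathbf x_1,y_1),\dots,(\mathbf x_m,y_m)$ and a parameter $B$.
>
> **Initialize:** $\alpha=0$ and $\eta=\sqrt{B/m}$.
>
> **For** $t=1,\dots,m$:
>
> 1. Let $f_t=f_\alpha$ and $s_t=\mathrm{sgn}(y_t-f_t(\mathbf x_t))$.
> 2. Change the coordinate $\alpha_t$ from $0$ to $\eta s_t$.
> 3. If $Q(\alpha)>B$, multiply $\alpha$ by $\sqrt{B/Q(\alpha)}$.
>
> **Output:** $\tilde f=\min\{1,\max\{0,\frac1m\sum_{t=1}^m f_t\}\}$.

Step 2 adds
$$2\eta s_tf_t(\mathbf x_t)+\eta^2s_t^2K(\mathbf x_t,\mathbf x_t) \tag{4}$$
to $Q(\alpha)$. We can therefore maintain $\alpha$, $Q(\alpha)$ and the running average of $\alpha$ in time $O(\kappa m)$ per round, for a total of $O(\kappa m^2)$.

## 3 Proofs

### 3.1 Proof of Theorem 1

We need only one property of the class $H_B$.

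**Lemma 3** *For any finitely many points $\mathbf x_i\in\mathcal X$ and real numbers $\alpha_i$, we have $Q(\alpha)\ge0$, and every $h\in H_B$ satisfies*
$$\Big|\sum_i\alpha_ih(\mathbf x_i)\Big|\le\sqrt{B\,Q(\alpha)} .$$

**Proof** Write $h(\mathbf x)=\sum_j\beta_j\langle\mathbf w,\mathbf x\rangle^j$. Work in the finite-dimensional span of $\mathbf w$ and the $\mathbf x_i$, and let $M_j=\sum_i\alpha_i\mathbf x_i^{\otimes j}$. Since $\langle\mathbf u^{\otimes j},\mathbf v^{\otimes j}\rangle=\langle\mathbf u,\mathbf v\rangle^j$, we have $Q(\alpha)=\sum_j2^{-j}\|M_j\|^2$. Two applications of Cauchy–Schwarz give
$$\Big|\sum_i\alpha_ih(\mathbf x_i)\Big|=\Big|\sum_j\beta_j\langle\mathbf w^{\otimes j},M_j\rangle\Big|\le\sum_j|\beta_j|\,\|M_j\|\le\sqrt{B\,Q(\alpha)}.\qquad\blacksquare$$

Fix $h\in H_B$, and let $\Delta_t=|f_t(\mathbf x_t)-y_t|-|h(\mathbf x_t)-y_t|$. We track the potential
$$\Psi(\alpha)=\sum_i\alpha_ih(\mathbf x_i)-\tfrac12Q(\alpha).$$
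It starts at $0$, and by Lemma 3 it never exceeds $\sqrt{BQ}-Q/2\le B/2$. By (4), Step 2 changes it by at least
$$\eta s_t\big(h(\mathbf x_t)-f_t(\mathbf x_t)\big)-\eta^2\ \ge\ \eta\Delta_t-\eta^2 .$$
Step 3 cannot decrease it, because $\frac{d}{dc}\Psi(c\alpha)\le\sqrt{BQ(\alpha)}-cQ(\alpha)\le0$ for $c\ge\sqrt{B/Q(\alpha)}$. Summing over the rounds gives
$$\frac1m\sum_t\Delta_t\le\frac{B}{2\eta m}+\eta=\frac32\sqrt{\frac Bm}. \tag{5}$$

We now pass from the sample to $\mathcal D$. The Hoeffding–Azuma inequality [3, Lemma A.7] says that if each $\Delta_t$ is determined by the first $t$ examples and $|\Delta_t|\le R$, then with probability at least $1-\delta$,
$$\frac1m\sum_t\mathbb E[\Delta_t\mid\text{first }t-1\text{ examples}]\le\frac1m\sum_t\Delta_t+R\sqrt{\frac{2\log(1/\delta)}m}. \tag{6}$$
Here $f_t$ depends only on the first $t-1$ examples, so the conditional expectation is $\mathrm{err}(f_t)-\mathrm{err}(h)$. Lemma 3 with a single point gives $|h(\mathbf x)|\le\sqrt{2B}$. Lemma 3 applied to the function $K(\cdot,\mathbf x)\in H_2$ gives $|f_t(\mathbf x)|\le\sqrt{2B}$. Hence we may take $R=2\sqrt{2B}$.

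The error is convex, and clipping to $[0,1]$ does not increase it. So (5) and (6) show that, with probability at least $1-\delta$,
$$\mathrm{err}(\tilde f)-\mathrm{err}(h)\le\Big(\frac32+4\sqrt{\log(1/\delta)}\Big)\sqrt{\frac Bm}\le5.9\sqrt{\frac{B\log(1/\delta)}m}\le\frac{59}{60}\,\epsilon .$$
Choosing $h$ with error within $\epsilon/60$ of the infimum proves the theorem. $\blacksquare$

### 3.2 Proof of Lemma 1

Expand the sine in (2) and integrate term by term, as the series converges uniformly for $\omega\in[0,T]$. The coefficients of $p$ satisfy $\beta_0=1/2$ and
$$|\beta_j|\le\int_0^T\frac{\omega^{j-1}}{j!}\,d\omega\le\frac{T^j}{j!}\qquad(j\ge1).$$
Therefore
$$\sum_j2^j\beta_j^2\le\Big(\sum_j\frac{(\sqrt2\,T)^j}{j!}\Big)^2=e^{2\sqrt2\,T}\le e^{3T}.\qquad\blacksquare$$

### 3.3 Proof of Lemma 2 and Theorem 2

Let $\Phi$ be the standard Gaussian distribution function. For every $\sigma>0$,
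$$\Phi(a/\sigma)=\frac12+\frac1\pi\int_0^\infty e^{-\sigma^2\omega^2/2}\,\frac{\sin(\omega a)}{\omega}\,d\omega. \tag{7}$$
Indeed, the two sides agree at $a=0$, and their derivatives agree by the formula for the Fourier transform of a Gaussian.

Set $r=\sqrt{2\log(1/\epsilon)}$ and $\sigma=\mu/r$. Let $p$ be the right side of (7) with the integral stopped at
$$T=r/\sigma=2\log(1/\epsilon)/\mu .$$
By Lemma 1, $p\in P_B$ for $B=(1/\epsilon)^{6/\mu}$. For every real $a$, the truncation error is
$$|p(a)-\Phi(a/\sigma)|\le\frac1\pi\int_r^\infty\frac{e^{-u^2/2}}{u}\,du\le\frac1{\pi r^2}\int_r^\infty ue^{-u^2/2}\,du=\frac{\epsilon}{\pi r^2}\le\frac\epsilon4,$$
since $\pi r^2\ge2\pi\log2>4$.

Now let $a=\langle\mathbf w,\mathbf x\rangle$. If $(\mathbf x,y)$ is a margin error of $\mathbf w$, then $|\Phi(a/\sigma)-y|\le1$. Otherwise $y=\mathbf 1(a>0)$ and $|a|/\sigma>r$, so
$$|\Phi(a/\sigma)-y|\le\Phi(-r)\le\tfrac12e^{-r^2/2}=\frac\epsilon2 .$$
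Adding the truncation error and taking expectations proves Lemma 2. Theorem 2 follows by applying Theorem 1 with accuracy $\epsilon/4$, since $P_B$ grows with $B$. $\blacksquare$

## 4 Discussion

The Gaussian distribution function already appears in Appendix B of [13]. It is set aside there because its Taylor series gives a value of $B$ exponential in $1/\mu^2$. Formula (7) shows where this loss comes from. Up to polynomial factors, frequency $\omega$ has weight $e^{-\sigma^2\omega^2/2}$ and contributes $e^{\sqrt2\,\omega}$ per unit weight to $\sum_j2^{j/2}|\beta_j|$. The product peaks at frequencies of order $1/\sigma^2$. On the real line, however, frequencies above $\sqrt{2\log(1/\epsilon)}/\sigma$ are already negligible. Discarding them is all it takes to pass from $1/\mu^2$ to $1/\mu$.

The same argument applies to other transfer functions whose Fourier transform decays quickly, and Appendix A carries it out for the sigmoid. We have not revisited the separate corollary of [13] for the uniform distribution, which recovers a result of [12].

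## A The Sigmoid Transfer Function

This appendix is not needed for Theorems 1 and 2. It treats the sigmoid $\phi_{\rm sig}(a)=1/(1+e^{-a/\sigma})$ studied in [13, 14], and uses it to justify the exact parameter (3) when $\epsilon>1/14$.

**Lemma 4** *Let $\sigma>0$, $0<\rho\le5/8$ and $B=(1/\rho)^{1/\sigma}$. There is a $p\in P_B$ with $|p(a)-\phi_{\rm sig}(a)|\le3\rho/4$ for all real $a$.*

**Proof** We use the classical integral [10, 3.981.1]
$$\int_0^\infty\frac{\sin(a\omega)}{\sinh(b\omega)}\,d\omega=\frac\pi{2b}\tanh\frac{\pi a}{2b}\qquad(b>0).$$
With $b=\pi\sigma$, it shows that $\phi_{\rm sig}$ has the form (2) with $T=\infty$ and $g(\omega)=\pi\sigma\omega/\sinh(\pi\sigma\omega)\in[0,1]$. Let $p$ be obtained by stopping the integral at $T=\log(1/\rho)/(\pi\sigma)$. Then $p\in P_B$ by Lemma 1, and
$$|p(a)-\phi_{\rm sig}(a)|\le\frac1\pi\int_{\log(1/\rho)}^\infty\frac{du}{\sinh u}=\frac1\pi\log\frac{1+\rho}{1-\rho}\le\frac{3\rho}4 .$$
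The last inequality holds at $\rho=0$ and at $\rho=5/8$, and hence in between by convexity. $\blacksquare$

Taking $\rho=\epsilon\le5/8$ and applying Theorem 1 with accuracy $\epsilon/4$, we see that the algorithm agnostically learns sigmoids with $B=(1/\epsilon)^{1/\sigma}$. This is the guarantee of Corollary 2 in [13].

**The parameter $B_0$ for $1/14<\epsilon<1$.** Apply Lemma 4 with $\sigma=1/L$ and $\rho=5\epsilon^2/8$. Since $8/5<16/\pi^2$ and $L\ge4$,
$$(1/\rho)^{L}\le\Big(\frac4{\pi\epsilon}\Big)^{2L}\le B_0,$$
so $p\in P_{B_0}$. If $(\mathbf x,y)$ is not a margin error of $\mathbf w$, then
$$|\phi_{\rm sig}(\langle\mathbf w,\mathbf x\rangle)-y|\le\frac1{1+e^{\mu L}}=\frac\epsilon{1+\epsilon}\le\epsilon-\frac{\epsilon^2}2 .$$
On margin errors, the left side is at most $1$. Therefore
$$\mathbb E\,|p(\langle\mathbf w,\mathbf x\rangle)-y|\le\mathrm{err}_\mu(\mathbf w)+\epsilon-\frac{\epsilon^2}2+\frac{15\epsilon^2}{32}\le\mathrm{err}_\mu(\mathbf w)+\epsilon-\frac\epsilon{448}.$$
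Theorem 1 with accuracy $\epsilon/448$ now gives (1) from $O(B_0\log(1/\delta)/\epsilon^2)$ examples. Thus Theorem 2 of [13] holds with its original parameter $B_0$ for every $\epsilon\in(0,1)$.
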